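\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem*{definition*}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\rank}{\operatorname{rank}}

\title{\bf A Short Proof of When Planar MAVs with Passively Tilting
Propellers Are I/O Feedback Linearizable at Hover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ali, Gabellieri and Franchi on
planar multirotors whose propellers are mounted on damped pendulum links. The
output is the pose of the main body. If no link is moment-actuated, no smooth
static or dynamic feedback linearizes the input/output behavior at a hovering
equilibrium. If the vehicle has two links and one of them is balanced and
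moment-actuated, by a rotor pair or by a servo with negligible reaction torque,
then four integrators suffice, provided that the joints are not vertically
aligned. The original proof needs the same proviso, and we show that it is
necessary. Both halves follow from the thrust wrench Jacobian at hover, with
no computation of the inverse inertia matrix. The zero dynamics, originally
examined by simulation, are a damped pendulum and hence locally exponentially
stable. With one such actuated link and at least two pendulum links, the same
construction works at every pose.
\end{abstract}

\section{Introduction}
A Multirotor Aerial Vehicle (MAV) with parallel, rigidly mounted propellers
has to tilt in order to accelerate sideways, so its position and attitude
cannot be commanded separately. Many designs remove this
coupling~\cite{review}. Some fix the propellers in different
directions~\cite{Tognon}, and then thrusts partly cancel in hover. Others turn
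each propeller with a servo~\cite{Ryll}, and then there are more actuators than
the body has degrees of freedom.

Ali, Gabellieri and Franchi~\cite{AGF} avoid both costs in the vertical plane
by mounting propellers on links that swing like pendulums. In their Type~1
vehicle all links are of this kind. In Type~2, a control moment turns one link.
Their main theorem states that, at hover, Type~1 is not input/output (I/O)
feedback linearizable with respect to the pose, whereas the two-link Type~2 is
dynamically I/O feedback linearizable with stable zero dynamics. The proof
excludes the attitudes $\pm\pi/2$ for Type~2. It studies the ranks of
decoupling matrices on a neighborhood, runs the dynamic extension algorithm
twice, and chooses internal coordinates through a partial differential
equation. It ends with zero dynamics containing ten coefficients, whose
stability is checked by simulation.

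The closest later work is the PenduMAV~\cite{Pendu}, a spatial version of
Type~2. There, the decoupling matrix is factored through a Schur complement of
the inertia matrix, and the zero dynamics are identified with the motion of the
passive joints. Theorem~1 of~\cite{Pendu} gives linearizability where a
determinant is nonzero. It also gives, by a Lyapunov analysis, asymptotic
stability subject to an inequality involving thrusts and joint friction. For
the all-passive design it refers back to~\cite{AGF}.

Our contribution is a short and complete proof of the planar theorem
(Theorem~\ref{thm:main}). It has three steps.
\begin{enumerate}
\item Linearizing three outputs at an equilibrium requires an input matrix of
rank at least three at that one point. Parallel thrusts give at most two.
\item Two thrust magnitudes and one tilt angle are local coordinates for the
wrench, unless the two joints are vertically aligned. Assigning their second
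derivatives assigns the fourth derivative of the pose.
\item When the main body is at rest, each passive link is a damped pendulum
with a fixed pivot.
\end{enumerate}
We keep the model of~\cite{AGF}, including its ideal servo. The first step
also shows that the excluded attitudes are true exceptions, and the other two
apply to any number of links.

The tools are classical. Testing the linear approximation is familiar from
dynamic feedback linearization and decoupling~\cite{CLM,Huijberts}. Two
integrators on the thrust are standard for planar aircraft~\cite{HSM}, and
dynamic extension is used for tilting propellers in~\cite{Ryll}. Absolute link
angles are used for aerial manipulators in~\cite{Yuksel}. The matrix $\bs H$
below is the inverse of the Schur complement that appears
in~\cite{Spong,Pendu}. The saving comes from combining these tools, so that
ranks are needed only at hover and the zero dynamics are read from an equation
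that contains no input.

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:wrench} computes the
wrench Jacobian. Sec.~\ref{sec:control} contains the theorem and the control
law, and Sec.~\ref{sec:disc} compares the outcome with earlier formulas.

\section{Dynamic Model}
\label{sec:model}
Write $\bs e(\psi)=(\cos\psi,\sin\psi)^T$,
$\bs n(\psi)=(-\sin\psi,\cos\psi)^T$, and let $\times$ be the scalar cross
product of the plane. The main body has mass $m_b>0$, inertia $I_b>0$ and pose
$\bs y=(\bs p,\phi)$, where $\bs p\in\mathbb R^2$ is its center of mass (CoM).
It carries $N\geq2$ links at distinct joints
\[
\bs p_i=\bs p+\bs\rho_i,\qquad \bs\rho_i=a\,\bs e(\phi+\gamma_i),\qquad
\textstyle\sum_i\bs\rho_i=\bs 0,
\]
with constants $a>0$ and $\gamma_i$. For $N=2$ we have
$\{\gamma_1,\gamma_2\}=\{0,\pi\}$.

In place of the joint angle $\theta_i$ of~\cite{AGF}, we use the angle
$\alpha_i=\phi+\theta_i+\text{const}$ of link $i$ from the vertical. Its thrust
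$f_i\,\bs n(\alpha_i)$ acts along a line through $\bs p_i$. The two designs are
as follows.
\begin{itemize}
\item \textbf{Type 1}: Every link is a \emph{pendulum link}. It has mass
$m_p>0$, inertia $I_p>0$, CoM at $\bs p_i-c\,\bs n(\alpha_i)$ with $c>0$, and
viscous joint friction $b_i>0$. The input is $\bs u=\bs f=(f_1,\dots,f_N)$.
\item \textbf{Type 2}: Links $1,\dots,N-1$ are pendulum links. Link $N$ has its
CoM at a frictionless joint and is moment-actuated. In Option~1 a servo imposes
$\ddot\theta_N=\tau$. As in~\cite{AGF}, the inertia of this link is neglected,
and with it the reaction torque. In Option~2 a rotor pair with total thrust
$f_N$ applies to the link a couple, which we write as $I_p\tau$. The input is
$\bs u=(\bs f,\tau)$, and
\begin{equation}
\ddot\alpha_N=\tau+\mu\,\ddot\phi,
\label{eq:tilt}
\end{equation}
where $\mu=1$ in Option~1 and $\mu=0$ in Option~2.
\end{itemize}

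Let $\bs\alpha$ collect the angles of the pendulum links only, and put
$\bs\chi=(\bs y,\bs\alpha,\dot{\bs y},\dot{\bs\alpha})$. The CoM of a pendulum
link has velocity $\dot{\bs p}_i+c\,\dot\alpha_i\bs e(\alpha_i)$. With $k=m_pc$
and $J=I_p+m_pc^2$, the Lagrangian is therefore
\[
L=L_0+\sum_i\Bigl(\tfrac12J\dot\alpha_i^2
+k\dot\alpha_i\,\bs e(\alpha_i)^T\dot{\bs p}_i+kg\cos\alpha_i\Bigr).
\]
The sum runs over the pendulum links, $g$ is the gravitational acceleration,
and $L_0(\bs y,\dot{\bs y})$ describes the main body with the link masses
placed at the joints. Option~2 adds the separate term
$\frac12I_p\dot\alpha_N^2$, which only produces~\eqref{eq:tilt}.

A thrust has no moment about its own joint, so the Euler--Lagrange equations
for $(\bs y,\bs\alpha)$ are
\begin{gather}
\bs M(\bs y,\bs\alpha)
\begin{pmatrix}\ddot{\bs y}\\ \ddot{\bs\alpha}\end{pmatrix}
+\bs\beta(\bs\chi)=\begin{pmatrix}\bs W\\ \bs 0\end{pmatrix},
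\label{eq:eom}\\
\bs W=\sum_{i=1}^N f_i
\begin{pmatrix}\bs n(\alpha_i)\\ \bs\rho_i\times\bs n(\alpha_i)\end{pmatrix}
\in\mathbb R^3 .
\label{eq:wrench}
\end{gather}
The inertia matrix $\bs M$ is positive definite, and $\bs\beta$ gathers the
velocity, gravity and friction terms.\footnote{These are the equations
of~\cite{AGF} in the new angles, with the signs left there as $\pm$ fixed by
the geometry. The factor $N$ printed before $k_{4i}s_i$
in~\cite[Eq.~(4)]{AGF} comes out of the Lagrangian as $2$. The two agree for
$N=2$, and our argument for Type~1 does not depend on the entries of $\bs M$.}
We need only the row of $\alpha_i$ explicitly. In it, the two terms
$k\dot\alpha_i\,\bs n(\alpha_i)^T\dot{\bs p}_i$ cancel, leaving
\begin{equation}
J\ddot\alpha_i+b_i(\dot\alpha_i-\dot\phi)+kg\sin\alpha_i
=-k\,\bs e(\alpha_i)^T\ddot{\bs p}_i .
\label{eq:link}
\end{equation}

With $\bs x$ the vector of all coordinates and velocities, either Type takes
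the form
\begin{equation}
\dot{\bs x}=\bs F(\bs x)+\bs G(\bs x)\bs u,\qquad \bs y=\bs C\bs x .
\label{eq:ss}
\end{equation}
As in~\cite{AGF}, an \emph{equilibrium} is a hovering pair
$(\bs x_d,\bs u_d)$. The pose $\bs y_d=(\bs p_d,\phi_d)$ is arbitrary, all
velocities vanish, $\tau=0$ for Type~2, and
\[
\alpha_i=0,\qquad f_i=(m_i+m_b/N)\,g>0,\qquad i=1,\dots,N,
\]
where $m_i$ is the mass of link $i$.

\section{Wrench Analysis}
\label{sec:wrench}
Fix an equilibrium, and let $\ell_i$ be the horizontal component of
$\bs\rho_i$ there.

\begin{definition*}[Degenerate equilibrium]
The equilibrium is degenerate if $\ell_1=\dots=\ell_N$, that is, if all joints
lie on one vertical line.
\end{definition*}

A line meets a circle in at most two points, so this happens exactly when
$N=2$ and $\cos\phi_d=0$.

\begin{prop}
\label{prop:wrench}
The rank of $\partial\bs W/\partial\bs f$ is at most $2$ at every equilibrium,
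and is $1$ at a degenerate one. At a nondegenerate equilibrium of Type~2,
the matrix $\partial\bs W/\partial(f_j,f_N,\alpha_N)$ is invertible for some
$j<N$.
\end{prop}
\begin{proof}
At an equilibrium, \eqref{eq:wrench} gives
\[
\frac{\partial\bs W}{\partial f_i}=\begin{pmatrix}0\\1\\ \ell_i\end{pmatrix},
\qquad
\frac{\partial\bs W}{\partial\alpha_N}=\begin{pmatrix}-f_N\\0\\ *\end{pmatrix}.
\]
The first formula gives the ranks. The determinant of the $3\times3$ matrix is
$f_N(\ell_j-\ell_N)$, so any $j$ with $\ell_j\neq\ell_N$ works.
\end{proof}

\section{Controller Design}
\label{sec:control}
\begin{definition*}[I/O feedback linearizability]
System~\eqref{eq:ss} is dynamically I/O feedback linearizable at
$(\bs x_d,\bs u_d)$ if there is a smooth compensator
\[
\dot{\bs z}=\bs\sigma(\bs x,\bs z,\bs v),\qquad
\bs u=\bs\kappa(\bs x,\bs z,\bs v),\qquad \bs v\in\mathbb R^3,
\]
with $\bs\sigma=\bs 0$ and $\bs\kappa=\bs u_d$ at some point
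$(\bs x_d,\bs z_d,\bs 0)$, near which the closed loop satisfies
$y_l^{(r_l)}=v_l$ for $l=1,2,3$ and some integers $r_l\geq1$. The static case
is the one without $\bs z$.
\end{definition*}

The criterion used in~\cite{AGF} is that the system, or a dynamic extension of
it, has a vector relative degree at the equilibrium. The usual decoupling
feedback~\cite[Ch.~5]{Isidori} then gives a compensator as above. In the other
direction, the extension constructed below has a vector relative degree. Both
parts of the theorem thus hold in the sense of~\cite{AGF}. The \emph{zero
dynamics} are the closed-loop motions along which $\bs y\equiv\bs y_d$.

\begin{theorem}
\label{thm:main}
Consider the vehicles of Sec.~\ref{sec:model}, with the pose $\bs y$ as output,
at any equilibrium.
\begin{enumerate}
\item No static or dynamic feedback I/O linearizes Type~1.
\item Type~2, with either Option, is dynamically I/O feedback linearizable if
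and only if $N\geq3$ or $\cos\phi_d\neq0$. In that case a compensator with four
states gives $\bs y^{(4)}=\bs v$, and the resulting zero dynamics are locally
exponentially stable.
\end{enumerate}
\end{theorem}

Part~1 and the case $N=2$ of Part~2 contain Theorem~1 of~\cite{AGF}. The
condition $\cos\phi_d\neq0$ is missing from the statement there, but is imposed
in its proof. By Part~2, the statement is false without it.

\begin{proof}
\emph{Step 1: Obstruction.} Suppose that a linearizing compensator exists.
Start the closed loop at its equilibrium, apply the input
$\varepsilon\bs v(t)$, and differentiate with respect to $\varepsilon$ at $0$.
The variations obey the linear approximation of the closed loop and satisfy
$\delta y_l^{(r_l)}=v_l$. Let $\bs K(s)$ be the transfer matrix of that
approximation from $\bs v$ to $\delta\bs u$, and let $\bs A$ be the Jacobian of
$\bs F+\bs G\bs u_d$ at $\bs x_d$. Then
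\[
\bs C(s\bs I-\bs A)^{-1}\bs G(\bs x_d)\,\bs K(s)
=\operatorname{diag}(s^{-r_1},s^{-r_2},s^{-r_3}),
\]
so $\rank\bs G(\bs x_d)\geq3$.

The thrusts enter the dynamics only through $\bs W$. For Type~1,
Proposition~\ref{prop:wrench} therefore gives $\rank\bs G(\bs x_d)\leq2$. For
Type~2 at a degenerate equilibrium, the thrust columns have rank one and
$\tau$ adds a single column, so the rank is again at most $2$. This proves
Part~1 and the necessity in Part~2.

\emph{Step 2: Linearization.} Consider Type~2 at a nondegenerate equilibrium.
Take $j$ from Proposition~\ref{prop:wrench} and put
$\bs\zeta=(f_j,f_N,\alpha_N)$. Keep the other thrusts, if there are any, at
their hover values. By~\eqref{eq:eom}, $\dot{\bs\chi}$ is a function of
$(\bs\chi,\bs\zeta)$, and
\[
\ddot{\bs y}=\bs H(\bs y,\bs\alpha)\,\bs W+\bs\beta_2(\bs\chi),
\]
where $\bs H$ is the leading $3\times3$ block of $\bs M^{-1}$. A principal
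block of a positive definite matrix is positive definite. Hence
\begin{equation}
\bs D:=\frac{\partial\ddot{\bs y}}{\partial\bs\zeta}
=\bs H\,\frac{\partial\bs W}{\partial\bs\zeta}
\label{eq:D}
\end{equation}
is invertible at the equilibrium, and by continuity near it.

Introduce four integrators and a new input $\bs w$ by
\[
\ddot f_j=w_1,\qquad \ddot f_N=w_2,\qquad
\tau=w_3-\mu\,\ddot\phi(\bs\chi,\bs\zeta).
\]
By~\eqref{eq:tilt} this means $\ddot{\bs\zeta}=\bs w$. The extended state is
$(\bs\chi,\bs\zeta,\dot{\bs\zeta})$, and the chain rule gives
\begin{equation}
\begin{aligned}
\bs y^{(3)}&=\bs D\dot{\bs\zeta}+\bs\beta_3(\bs\chi,\bs\zeta),\\
\bs y^{(4)}&=\bs D\bs w+\bs\beta_4(\bs\chi,\bs\zeta,\dot{\bs\zeta}),
\end{aligned}
\label{eq:chain}
\end{equation}
with smooth $\bs\beta_3,\bs\beta_4$ that vanish at the equilibrium. The vector
relative degree is thus $(4,4,4)$. The feedback
\begin{equation}
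\bs w=\bs D^{-1}(\bs v-\bs\beta_4)
\label{eq:law}
\end{equation}
preserves the equilibrium and yields $\bs y^{(4)}=\bs v$.

\emph{Step 3: Zero dynamics.} By~\eqref{eq:D} and~\eqref{eq:chain}, the
Jacobian of $(\ddot{\bs y},\bs y^{(3)})$ with respect to
$(\bs\zeta,\dot{\bs\zeta})$ is block triangular, with both diagonal blocks
equal to $\bs D$. By the inverse function theorem,
\begin{equation}
(\bs y,\dot{\bs y},\ddot{\bs y},\bs y^{(3)},\bs\alpha,\dot{\bs\alpha})
\label{eq:coords}
\end{equation}
are local coordinates of the extended system. The state of the zero dynamics
is therefore $(\bs\alpha,\dot{\bs\alpha})$. When $\bs y\equiv\bs y_d$ we have
$\dot\phi=0$ and $\ddot{\bs p}_i=\bs 0$, so~\eqref{eq:link} becomes
\begin{equation}
J\ddot\alpha_i+b_i\dot\alpha_i+kg\sin\alpha_i=0,\qquad i<N .
\label{eq:zd}
\end{equation}
At the origin, the characteristic polynomials $Js^2+b_is+kg$ have positive
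coefficients, so their roots have negative real parts. An equilibrium with a
Hurwitz Jacobian is locally exponentially stable~\cite[Ch.~4]{Khalil}.
\end{proof}

\section{Discussion}
\label{sec:disc}
Nothing in this section is needed for the proof.

\subsection{Pose regulation}
Choose $\bs v=-\sum_{q=0}^{3}\lambda_q(\bs y-\bs y_d)^{(q)}$
in~\eqref{eq:law}, with $s^4+\sum_q\lambda_qs^q$ Hurwitz. In the
coordinates~\eqref{eq:coords}, the closed-loop Jacobian is block triangular.
Its diagonal blocks are those of the pose error and of~\eqref{eq:zd}. The whole
extended equilibrium is thus locally exponentially stable, and the thrusts stay
positive for initial states close enough to it.

\subsection{Domain of the control law}
Taking moments about joint $N$ is a row operation on
$\partial\bs W/\partial\bs\zeta$ that turns its last row into
$((\bs\rho_j-\bs\rho_N)\times\bs n(\alpha_j),\,0,\,0)$. At every state,
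therefore,
\[
\det\bs D=f_N\,\bigl((\bs\rho_j-\bs\rho_N)\times\bs n(\alpha_j)\bigr)
\det\bs H .
\]
For $N=2$ and $\theta_1=\alpha_1-\phi$, this is
$\pm2af_2\cos\theta_1\det\bs H$. So~\eqref{eq:law} is defined wherever
$f_2\cos\theta_1\neq0$, which is the whole set $\mathcal L_E$ of~\cite{AGF}.

\subsection{Comparison of the zero dynamics}
Equation~\eqref{eq:zd} differs from~\cite[Eqs.~(23), (24)]{AGF}, although it
also follows by fixing the pose in the fourth row of~\cite[Eq.~(3)]{AGF}. The
difference is easiest to see in the limiting case $c=b_1=0$.
There~\eqref{eq:zd} gives $\ddot\theta_1=0$, while~\cite[Eq.~(23)]{AGF} has
$\ddot\theta_1$ proportional to $\cos\theta_1-\cos\phi_d$. The latter form
results if $f_1$, $f_2$ and $\alpha_2$ are frozen at their hover values, but
those values do not hold the pose once the pendulum link is deflected.

The zero dynamics~\eqref{eq:zd} depend neither on the desired pose nor on the
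parameters of the main body. The nominal values in~\cite[Table~I]{AGF} are
$m_p=2$, $c=0.5$, $I_p=1.86\times10^{-3}$ and friction $0.9$, in SI units. They
give the polynomial $0.50186\,s^2+0.9\,s+9.81$, with roots close to
$-0.90\pm4.33\,\mathrm{i}$.

In the spatial vehicle of~\cite{Pendu}, propeller drag torques act on the
passive joints, so the thrusts do appear in the link equations. Step~3 relies
on their absence, and we make no claim about that vehicle.

\section{Conclusion}
We reproved the planar linearizability theorem of~\cite{AGF} from the wrench
Jacobian at hover and the equation of one pendulum link. Type~1 fails because
its input matrix has rank at most two at the equilibrium. The two-link Type~2
fails for the same reason when its joints are vertically aligned. At every
other hovering equilibrium of Type~2, with a rotor pair or an ideal servo, four
integrators allow the pose to be linearized, and the zero dynamics are
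uncoupled damped pendulums.

\end{document}
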